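# Memory Required to Detect Subtrees with Identical Label Distribution in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azaïs and Ingels proposed to mine subtrees up to a bijective renaming of their labels, because these patterns describe tree data more parsimoniously than labelled subtrees. We determine how far this parsimony can be turned into a saving of memory, for randomised algorithms that read the data once, in an arbitrary depth-first order. With $k$ labels and $P\ge4$ patterns, counting the patterns requires $e^{-O(\sqrt k)}\big(P+\sqrt P\,(k!)^{1/4}\big)$ bits, already on datasets of height 2 and of size polynomial in $P$ and $k!$. A new algorithm matches this bound within a factor $2^{O(k)}\log n$ on datasets of bounded height with $n$ nodes. Hashing a tree up to renaming is harder still. On trees of height 2 with up to $(k!)^{26}$ nodes, the optimal memory is $e^{\pm O(\sqrt k)}\sqrt{k!}$ bits, against $O(k\log k)$ for labelled or unlabelled isomorphism. The lower bounds are unconditional.

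## 1 Introduction

### 1.1 Context

Azaïs and Ingels [2] regard two subtrees as occurrences of the same pattern when they differ only by a renaming of their labels. They enumerate these patterns with a compression scheme called DAG-RW, and find in two collections of XML documents fewer of them than of labelled subtrees. The price they identify is one of time, since the underlying equivalence is graph isomorphism complete [5].

Memory is a second resource. The conventional DAG of a document can be built while the document is being parsed [6]. If only the patterns and their frequencies are wanted, hashing reduces the memory to a few numbers per pattern. The algorithm of [2], in contrast, keeps the whole dataset available. Can it be improved so that few patterns mean little memory? We show that in one pass it cannot, even with unlimited computation time, and we identify the best possible saving.

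### 1.2 Background

Trees are rooted and unordered, with labels in $[k]=\{1,\dots,k\}$. As in [2], $\simeq$ denotes isomorphism without labels and $\simeq_l$ isomorphism with labels. For $g$ in the symmetric group $\mathfrak S_k$, the tree $gT$ is obtained by applying $g$ to every label of $T$.

**Definition 1.1.** We write $T_1\sim T_2$ if $T_2\simeq_l gT_1$ for some $g\in\mathfrak S_k$, called a cipher. The *patterns* of a dataset are the $\sim$-classes of its subtrees.

The patterns are the vertices of the DAG-RW of the dataset, apart from its artificial source.

A tree is *serialised* by a depth-first traversal. An opening tag carrying the label is written on entering a node, and a closing tag on leaving it. Siblings may come in any order, and the trees of a dataset follow one another.

**Definition 1.2.** A *one-pass algorithm with $S$ bits* reads the tags once and retains at most $S$ bits after each of them. It is a *fingerprint* for $\sim$ if the following holds for any two serialised trees, read in separate runs with the same random choices: with probability at least $2/3$, the final outputs are equal if and only if the trees are equivalent.

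Our lower bounds allow arbitrary computation, and free access to a random string and to the position in the stream. Our algorithms store their random choices in their memory.

Polynomial hashing [15, Chapter 7] gives fingerprints for $\simeq$ and $\simeq_l$ with logarithmic memory per level of the tree. The closest works on equivalence under a group concern other objects. Andoni, Goldberger, McGregor and Porat [1] construct linear fingerprints for strings up to cyclic shifts. Levi and Medina [13] test a streamed graph on $k$ vertices against a known graph with $O(k\log k)$ bits. When both graphs are streamed, randomisation brings a polynomial saving [16]. These graph problems never need more than $O(k^2)$ bits. We know of no earlier memory bound for $\sim$ that is superpolynomial in $k$.

### 1.3 Objectives of the paper

**Frequent pattern mining.** Counting the patterns, or merely deciding whether two trees of the dataset are equivalent, requires
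$$e^{-O(\sqrt k)}\big(P+\sqrt P\,(k!)^{1/4}\big)$$
bits in one pass (Theorem 2.1). This holds for datasets of height at most 2, with at most $P\ge4$ patterns and $P^2(k!)^{26}$ nodes. The case $P=4$ is the tree ciphering problem of [2]. In particular, comparing two trees with at most $n$ nodes requires $n^{\Omega(1)}$ bits, even if they have only $O(\log n/\log\log n)$ labels and four patterns in all.

Conversely, $2^{O(k)}\big(P+\sqrt{hP}\,(k!)^{1/4}\big)\log n$ bits suffice to find all patterns and their frequencies in height $h$ (Theorem 3.1). Since $2^{O(k)}=(k!)^{o(1)}$, the exponents of $P$ and $k!$ are exact for bounded height.

**Fingerprints.** The usual way to build a DAG is to hash every subtree. For $\sim$, a one-pass fingerprint needs $e^{-O(\sqrt k)}\sqrt{k!}$ bits on trees of height 2 with at most $(k!)^{26}$ nodes (Theorem 2.2). In general, $e^{O(\sqrt k)}h\sqrt{k!}\,\log n$ bits suffice (Theorem 3.2). Hashing is thus quadratically more expensive than mining when there are few patterns.

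**Method.** The lower bounds combine two facts. The first is that a small memory is blind to all short perturbations that satisfy a few linear conditions. This principle is due to Li, Nguyen and Woodruff [14]. We follow the Fourier-analytic route of Hosseini, Lovett and Yaroslavtsev [9], and prove the form that we need. Integer streams of polynomial length are also treated by Jiang, Liu and Yu [11].

The second fact is the main new ingredient. Far fewer than $\sqrt{k!}$ linear conditions always leave a perturbation which the algorithm must detect after a suitable renaming of the labels. It rests on a triangularity property of standard Young tableaux.

Section 2 establishes the lower bounds and Section 3 the algorithms. Three lemmas are proved in Appendices A to C.

### 1.4 Notation and vocabulary

**Trees.** A node $u$ has label $\overline u$, and $T(u)$ is the subtree made of $u$ and its descendants. Algorithms know $k$ and upper bounds $n$, $h\ge1$ and $P$ on the number of nodes, the height and the number of patterns.

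**Vectors.** For a finite group $G$, we identify $\mathbb Z^G$ with the group ring, so that $(gx)(\pi)=x(g^{-1}\pi)$. A *signed sum* is a linear combination with coefficients in $\{-1,0,1\}$. It is non-trivial if some coefficient is non-zero.

Let $\mathbb T=\mathbb R/\mathbb Z$. For $t\in\mathbb T$, $\|t\|$ is the distance to $0$ and $\chi(t)=e^{2\pi it}$. For $\theta\in\mathbb T^G$ we put $\theta\cdot x=\sum_\pi\theta(\pi)x(\pi)$, so that $(g^{-1}\theta)\cdot x=\theta\cdot gx$. The Fourier transform is $\widehat F(\theta)=\sum_xF(x)\chi(\theta\cdot x)$.

**Information.** Entropy is denoted $H$ and mutual information $I$. The total variation distance between the laws of $X$ and $Y$ is $\mathrm{TV}(X,Y)$. The symbol $\log$ is the binary logarithm.

## 2 Lower bounds

In this section and in the appendices, $k$ exceeds an absolute constant, and all implied constants are absolute. We set
$$G=\mathfrak S_{k-1},\qquad D=(k-1)!,\qquad N=D^2,\qquad Q=D^{21},\qquad \mathcal X=\{D^{24},\dots,2D^{24}-1\}^G .$$

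### 2.1 Hard datasets

**From vectors to trees.** For $\pi\in G$, let $E_\pi$ be the star whose root has label $k$ and which has $i$ leaves labelled $\pi(i)$, for each $i<k$. For a positive vector $x\in\mathbb Z^G$, let $T_x$ consist of a root labelled $k$ above $x(\pi)$ copies of $E_\pi$, for each $\pi$.

Since $gE_\pi\simeq_lE_{g\pi}$, the tree $T_x$ has three patterns: the leaf, the star and the whole tree. It has fewer than $D^{26}$ nodes if the entries of $x$ are at most $2D^{24}$. A cipher between two such trees fixes $k$, and distinct stars are not isomorphic as labelled trees. Hence
$$T_x\sim T_y\iff y=gx\ \text{ for some } g\in G. \tag{1}$$

**The perturbation.** The algorithm will have to notice the addition of one fixed vector $\eta$, a Young symmetriser.

**Lemma 2.1.** There exist an integer $d\ge e^{-O(\sqrt k)}\sqrt{k!}$, non-zero vectors $v_1,\dots,v_d\in\{0,1\}^G$ with disjoint supports, and a non-zero $\eta\in\{-1,0,1\}^G$ with the following property. For every non-trivial signed sum $v$ of $v_1,\dots,v_d$, the vector $\eta$ is a signed sum of the vectors $gv$, $g\in G$.

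*Proof.* See Appendix A. ∎

We fix these objects from now on. Note that $d\le D$.

**Lemma 2.2.** Let $x_1,\dots,x_M$ be independent and uniform in $\mathcal X$, with $M\le D$. Fix $i\le M$ and $g\in G$. With probability $1-O(D^{-21})$, the trees $T_{x_1},\dots,T_{x_M},T_{gx_i+\eta}$ are pairwise inequivalent.

*Proof.* By (1), we must exclude at most $2D^3$ equations, of the form $fx_j=x_{j'}$ with $j\ne j'$, or $fx_j=gx_i+\eta$. The second is impossible if $(f,j)=(g,i)$. In every other case, the equation read at the identity of $G$ prescribes the difference of two independent entries. This has probability at most $D^{-24}$. ∎

**The order of the children.** Let $\mu$ be the law of a vector of $\mathbb Z^G$ with independent binomial entries of parameters $Q$ and $1/2$. Let $y$ have all its entries at least $NQ$. The *random serialisation* of $T_y$ presents the stars in $N+1$ batches, with multiplicity vectors
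$$z_1,\ \dots,\ z_N,\ \ y-(z_1+\dots+z_N),$$
where the $z_j$ are independent with law $\mu$. Each batch is written in a fixed order. The last vector is non-negative, so this is a valid serialisation.

### 2.2 Analysis of the memory

**Invisible perturbations.** Once the successive memory states are known, each $z_j$ is only known to lie in a fairly large set. The sum of the $z_j$ then hides many perturbations.

**Lemma 2.3.** Let $s\ge0$ be an integer with $r:=16(s+1)\le D$. Let $A_1,\dots,A_N$ satisfy $\mu(A_j)\ge2^{-s}$, and let $Z$ be the sum of $N$ independent vectors with laws $\mu(\,\cdot\mid A_j)$. There is a set $\Gamma\subset\mathbb T^G$ with $\#\Gamma<r$ such that
$$\mathrm{TV}(Z,Z+\xi)=O(D^{-1/2})$$
whenever $\xi\in\mathbb Z^G$, $\|\xi\|_\infty\le D^8$, and $\|\gamma\cdot\xi\|\le D^{-2}$ for all $\gamma\in\Gamma$.

*Proof.* See Appendix B. ∎

**Perturbations that a cipher makes visible.** Let $w=d/(21\log^2D)$ and
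$$\Theta=\{\theta\in\mathbb T^G:\|\theta\cdot\eta\|\ge1/D\}.$$

**Lemma 2.4.** For every $\Gamma\subset\mathbb T^G$ with $\#\Gamma\le w$, there is a random pair $(f,\xi)\in G\times\mathbb Z^G$ such that:

1. always $\|\xi\|_\infty\le D^7$, and $\|\gamma\cdot\xi\|\le D^{-3}$ for all $\gamma\in\Gamma$;
2. $\mathbb E\cos(2\pi\,\theta\cdot f\xi)\le3/4$ for every $\theta\in\Theta$.

*Proof.* See Appendix C. ∎

**A product inequality.** We now use these two lemmas to build many perturbations that can be detected one after another.

**Proposition 2.5.** Let $s\ge0$ be an integer and let $Z$ be a sum as in Lemma 2.3, without the restriction on $r$. Let $X$ be independent of $Z$, with values in $\mathcal X$. Assume that the law of $X$ is $G$-invariant and that $H(X)\ge\log\#\mathcal X-c$. If $\mathrm{TV}(X-Z,\,X-Z+\eta)\ge1/10$, then
$$(c+1)(s+1)=\Omega(d/\log^2D).$$

*Proof.* We may assume $r=16(s+1)\le D$, since the claim is otherwise immediate. Let $\Gamma$ be given by Lemma 2.3.

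*A. One detectable perturbation.* As in [3], we pass to the Hellinger distance. Let $p$ be the law of $X-Z$. By Parseval's identity, $\sigma=|\widehat{\sqrt p}(\theta)|^2\,d\theta$ is a probability measure on $\mathbb T^G$, and
$$\Phi(y):=1-\sum_z\sqrt{p(z)p(z-y)}=\int\big(1-\cos(2\pi\,\theta\cdot y)\big)\,d\sigma(\theta).$$
The standard comparison of the two distances reads
$$\Phi(y)\le\mathrm{TV}(X-Z,\,X-Z+y)\le\sqrt{2\Phi(y)}.$$
Thus $1/200\le\Phi(\eta)\le2\sigma(\Theta)+2\pi^2/D^2$, which gives $\sigma(\Theta)\ge1/500$. Any random pair supplied by Lemma 2.4 therefore has $\mathbb E\,\Phi(f\xi)\ge\sigma(\Theta)/4$. One of its values satisfies
$$\mathrm{TV}(X-Z,\,X-Z+f\xi)\ge1/2000. \tag{2}$$

*B. A triangular system.* Let $m=\lceil w/r\rceil\le D$. For $j=1,\dots,m$ in turn, apply step A to the set $\{f_i^{-1}\gamma:i<j,\ \gamma\in\Gamma\}$, which has at most $(m-1)r\le w$ elements. We obtain pairs $(f_j,\xi_j)$ that satisfy (2), $\|\xi_j\|_\infty\le D^7$, and
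$$\|\gamma\cdot f_i\xi_j\|\le D^{-3}\qquad(i<j,\ \gamma\in\Gamma). \tag{3}$$

*C. Each perturbation adds entropy.* Let $t_1,\dots,t_m$ be uniform bits, independent of each other and of $(X,Z)$. Put $Y_i=X+\sum_{j\ge i}t_j\xi_j$, so that $Y_{m+1}=X$. Then
$$f_iY_i-Z=f_iX-(Z-\zeta)+t_i\,f_i\xi_i,\qquad\text{where }\ \zeta=\sum_{j>i}t_j\,f_i\xi_j .$$
By (3), Lemma 2.3 applies to every value of $-\zeta$. Moreover, $f_iX$ has the law of $X$. Given $t_i$, the law of $f_iY_i-Z$ is therefore within $O(D^{-1/2})$ of that of $X-Z+t_if_i\xi_i$.

By (2), the two conditional laws are at distance at least $1/4000$. Pinsker's inequality and data processing yield
$$H(Y_i)-H(Y_{i+1})=I(t_i;Y_i)\ge I(t_i;f_iY_i-Z)=\Omega(1).$$
Summing over $i$ gives $H(Y_1)-H(X)=\Omega(m)$.

On the other hand, $Y_1$ lies in a box of side $D^{24}+2D^8$, so $H(Y_1)\le\log\#\mathcal X+1$. Hence $c+1=\Omega(m)=\Omega(w/r)$. ∎

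The next statement translates this inequality to streams. In it, $U$ is what is remembered about a first tree when a second one begins.

**Proposition 2.6.** Let $x$ be uniform in $\mathcal X$, and let $U$ be a discrete random variable with $I(x;U)\le c$. Let $g\in G$ and $\beta\in\{0,1\}$ be uniform, with $(x,U),g,\beta,z_1,\dots,z_N$ independent. A deterministic automaton with at most $2^S$ states, chosen as a function of $U$, reads the random serialisation of $T_{gx+\beta\eta}$. If it outputs $\beta$ with probability at least $5/8$, then
$$(c+1)(S+\log D)=\Omega(d/\log^2D).$$

*Proof.* Let $q_0$ be the state after the first tag and $q_j$ the state after batch $j$. Put $\omega=(U,q_1,\dots,q_N)$. Let $A_j$ be the set of batches that lead from $q_{j-1}$ to $q_j$. Given $\omega$, the variables $x,g,\beta,z_1,\dots,z_N$ are independent. Moreover, $g$ and $\beta$ are uniform, $z_j$ has law $\mu(\,\cdot\mid A_j)$, and $x$ has its law given $U$.

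Let $s=\lceil S+\log(20N)\rceil$. Given $U$ and $q_{j-1}$, the state $q_j$ takes at most $2^S$ values. Hence $\mu(A_j)<2^{-s}$ has probability at most $1/(20N)$.

The quantity $\log\#\mathcal X-H(x\mid U=u)$ is non-negative and has mean at most $c$. It exceeds $20(c+1)$ with probability at most $1/20$. Call $\omega$ *good* if none of these $N+1$ events occurs. This has probability at least $9/10$.

Given $\omega$, the output is a function of the last batch $gx-Z+\beta\eta$, where $Z=\sum_jz_j$. Let $\Delta_\omega$ be the distance between $gx-Z$ and $gx-Z+\eta$ given $\omega$. The output is correct with conditional probability at most $(1+\Delta_\omega)/2$, so $\mathbb E\Delta_\omega\ge1/4$. Some good $\omega$ thus has $\Delta_\omega\ge1/10$.

Given this $\omega$, the vector $X=gx$ has a $G$-invariant law, and its entropy is at least that of $x$. Proposition 2.5 applies, with $20(c+1)$ in place of $c$. ∎

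### 2.3 Application to patterns and fingerprints

**Theorem 2.1.** There is an absolute constant $C$ such that the following holds for $k\ge C$ and $P\ge4$. Consider the datasets with labels in $[k]$, height at most 2, at most $P$ patterns and at most $P^2(k!)^{26}$ nodes. Suppose that a one-pass algorithm counts the patterns, or decides whether two of the trees are equivalent, with success probability at least $2/3$ on every serialisation of every such dataset. Then it uses at least
$$e^{-C\sqrt k}\,\big(P+\sqrt P\,(k!)^{1/4}\big)$$
bits. For $P=4$, datasets of two trees suffice.

*Proof.* Let $S$ be the memory and $M=P-3\ge P/4$. By Lemma 2.1, it is enough to prove $S=\Omega\big((M+\sqrt{Md})/\log^2D\big)$.

*Case $M\le d$.* Choose $x_1,\dots,x_M\in\mathcal X$, $i\in[M]$, $g\in G$ and $\beta\in\{0,1\}$ uniformly and independently. Present $T_{x_1},\dots,T_{x_M}$, each in a fixed order, followed by the random serialisation of $T_{gx_i+\beta\eta}$.

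There are always at most $M+3$ patterns. By (1) and Lemma 2.2, with probability $1-o(1)$ there are exactly $M+2+\beta$ patterns, and an equivalent pair exists exactly when $\beta=0$. Either task therefore reveals $\beta$.

Fix the random string so that $\beta$ is found with probability at least $5/8$. After adding the position to the memory, we have a deterministic automaton with at most $2^{S'}$ states, where $S'=S+\Theta(\log D)$. Let $q$ be its state after the first $M$ trees, and let $U=(i,q)$. Since the $x_j$ are independent,
$$I(x_i;U)=\frac1M\sum_{j=1}^MI(x_j;q)\le\frac{S'}M .$$
Proposition 2.6 gives $(S'/M+1)\,S'=\Omega(d/\log^2D)$. As $M\le d$, it follows that $S'=\Omega(\sqrt{Md}/\log^2D)$. This bound is much larger than $\log D$, so it also holds for $S$. Finally, $\sqrt{Md}\ge M$.

*Case $M>d$.* We reduce from the index problem, in which one player holds $t\in\{0,1\}^M$ and a second player must output $t_i$. A one-way protocol for it needs $\Omega(M)$ bits, even with shared randomness [12].

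The first player presents stars with $2j+t_j$ leaves, for $j\in[M]$, all labels being equal. The second appends a star with $2i$ leaves. Either task reveals $t_i$. Hence $S+O(\log M)=\Omega(M)$, and $M\ge\sqrt{Md}$. ∎

**Theorem 2.2.** There is an absolute constant $C$ such that the following holds for $k\ge C$. Every one-pass fingerprint for $\sim$ on trees with labels in $[k]$, height 2 and at most $(k!)^{26}$ nodes uses at least $e^{-C\sqrt k}\sqrt{k!}$ bits.

*Proof.* Reduce the output to five bits with a uniformly random function, and let $U$ be the reduced output on $T_x$. Run the algorithm on the random serialisation of $T_{gx+\beta\eta}$. Answer $0$ if the reduced output is $U$, and $1$ otherwise.

By Lemma 2.2, the answer equals $\beta$ with probability at least $2/3-1/64-o(1)\ge5/8$. Fix the random string and the random function so that this still holds, and add the position to the memory. Proposition 2.6 with $c=5$ gives $S+\log D=\Omega(d/\log^2D)$. ∎

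## 3 Matching algorithms

In this section $G=\mathfrak S_k$, $k\ge2$ and $n\ge3$. A representation of $G$ is called *full* if no non-zero element of the group algebra acts as zero. In characteristic $0$ or greater than $k$, this means that it contains every irreducible representation.

### 3.1 Frequent pattern mining

**A factorised representation.** The exponent $1/4$ comes from two square roots. A full representation only needs dimension about $\sqrt{k!}$, and it can be split into two tensor factors.

Let $W(a,b)$ be the rational vector space whose basis is the set of words of length $k$ over $a$ even and $b$ odd letters. A permutation $g$ moves the letter at position $i$ to position $g(i)$. It also changes the sign once for each pair $i<j$ of positions of odd letters with $g(i)>g(j)$. The matrices of this representation are signed permutation matrices, hence orthogonal. The next lemma is a case of the hook theorem of Berele and Regev [4].

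**Lemma 3.1.** If $m_1m_2\ge\sqrt k$, then $W(m_1,0)\otimes W(m_2,m_2)$ is full.

*Proof.* Pairing the letters identifies the product with $W(m,m)$, where $m=m_1m_2$. Let $\lambda$ be a partition of $k\le m^2$. Cut its diagram into its first $m$ rows and the columns of the remainder, of which there are at most $m$.

Consider the words in which the even letters have these row lengths as multiplicities, and the odd letters these column lengths. They span the representation induced from the trivial representations of the rows and the sign representations of the columns. Adding the rows, and then the columns, one at a time always leaves a Young diagram. By Pieri's rules [8], the induced representation contains the irreducible representation of shape $\lambda$. ∎

Let $\rho_1,\rho_2$ be the two factors, of dimensions $d_1=m_1^k$ and $d_2=(2m_2)^k$.

**Sketches.** Number the patterns in the order in which they are first completed in the stream. Let $u_q$ be the first node of pattern $q$ to be closed. For a node $u$, define $X_u=(X_{u,q})_q$, with $X_{u,q}\in\mathbb Z^G$, by
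$$X_{u,q}(g)=\#\{v\text{ child of }u:\ T(v)\simeq_l gT(u_q)\}.$$
This describes the multiset of labelled subtrees rooted at the children of $u$. Therefore
$$T(u)\simeq_l fT(u')\iff \overline u=f(\overline{u'})\ \text{ and }\ X_u=fX_{u'}. \tag{4}$$

Choose vectors $a_1,b_1\in\mathbb Z^{d_1}$ and $a_2,b_2\in\mathbb Z^{d_2}$, and scalars $c_1,\dots,c_P$. All entries are independent and uniform in $[5n^3k!]$. Put
$$\Psi(X)=\sum_{q,g}c_q\,X_q(g)\,\big(\rho_1(g)a_1\big)\big(\rho_2(g)a_2\big)^{\top}.$$
Then $\Psi(fX)=\rho_1(f)\Psi(X)\rho_2(f)^\top$. In the spirit of Freivalds' test [15], this matrix is never stored. We keep only the two vectors
$$L_u=\Psi(X_u)\,b_2,\qquad R_u=b_1^\top\,\Psi(X_u).$$
We say that $u$ *matches* $(q,f)$ if
$$\overline u=f(\overline{u_q})\qquad\text{and}\qquad R_u\,\rho_2(f)\,b_2=b_1^\top\rho_1(f)\,L_{u_q}. \tag{5}$$

**Algorithm.** A stack holds $(\overline u,L_u,R_u)$ for each open node, with both vectors initially zero. A table holds $(\overline{u_q},L_{u_q})$ for each known pattern. When a node $u$ is closed:

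1. Look for $(q,f)$ that $u$ matches. If there is none, add a new pattern $q$ with $u_q=u$, and let $f$ be the identity.
2. Report the pattern $q$ and the cipher $f$. Increase the counter of $q$, unless $q$ has already occurred in the current tree.
3. If $u$ has a parent $v$, then for each $g$ such that $u$ matches $(q,g)$, update $L_v$ and $R_v$ for an increase of $X_{v,q}(g)$ by one.

The algorithm gives up if the table exceeds $P$ entries.

**Theorem 3.1.** Consider datasets with labels in $[k]$, at most $n$ nodes, height at most $h$ and at most $P$ patterns. For suitable $m_1,m_2$, the algorithm reads the data once and uses
$$2^{O(k)}\big(P+\sqrt{hP}\,(k!)^{1/4}\big)\log n$$
bits. With probability at least $1-1/n$, it finds the pattern of every node, a cipher from the representative of that pattern, and the number of trees containing each pattern.

*Proof.* We may assume $h\le P\le n$. Let
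$$\alpha=\max\big(1,\ k^{1/4}(h/P)^{1/(2k)}\big),\qquad m_1=\lceil\alpha\rceil,\qquad m_2=\lceil\sqrt k/\alpha\rceil .$$
Lemma 3.1 applies. The difference of the two sides of the second equation in (5) is
$$b_1^\top\,\Psi(\Delta)\,\rho_2(f)\,b_2,\qquad\text{where }\ \Delta=X_u-fX_{u_q}.$$
It vanishes if $\Delta=0$. If some component $\Delta_j$ is non-zero, the coefficient of $c_j$ is
$$\big(b_1\otimes\rho_2(f)b_2\big)^\top\,(\rho_1\otimes\rho_2)(\Delta_j)\,(a_1\otimes a_2),$$
which is a non-zero polynomial by fullness. The difference is then a non-zero polynomial of degree 5. By the Schwartz–Zippel lemma [15], it vanishes with probability at most $1/(n^3k!)$.

The vectors $X_u$ and the nodes $u_q$ depend only on the stream, and there are at most $n^2k!$ triples $(u,q,f)$. With probability at least $1-1/n$, all the tests (5) thus agree with (4). Induction on the closing tags then shows that the stored sketches and the answers are correct.

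The memory holds $O(Pd_1+hd_2)$ integers of $O(\log n+k\log k)$ bits. Since $1\le\alpha\le\sqrt k$,
$$d_1\le2^k\big(1+k^{k/4}\sqrt{h/P}\big),\qquad d_2\le4^k\,k^{k/4}\sqrt{P/h}.$$
The inequality $k^k\le e^kk!$ concludes the proof. ∎

### 3.2 Fingerprints

The sketches above can be compared with each other, but they do not give a name to a pattern. A fingerprint keeps a whole vector of a full representation.

**Theorem 3.2.** On trees with labels in $[k]$, at most $n$ nodes and height at most $h$, there is a one-pass fingerprint for $\sim$ with error probability at most $1/n$ that uses $e^{O(\sqrt k)}\,h\sqrt{k!}\,\log n$ bits.

*Proof.* Let $K=2n\,k!$ and let $p\in[K^6,2K^6]$ be prime. Let $(V,\rho)$ be the direct sum of the irreducible representations of $G$ over $\mathbb F_p$, which is full. There are $e^{O(\sqrt k)}$ summands, and the squares of their dimensions add up to $k!$. Hence $\dim V\le e^{O(\sqrt k)}\sqrt{k!}$. In Young's seminormal form [10], the matrix entries of adjacent transpositions are explicit, so $\rho(g)$ can be applied without storing a matrix.

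*A. Signatures.* For each $j<h$, choose independently a uniform $\zeta_j\in\mathbb F_p$, a uniform $b_j\in V$, and a hash function $\kappa_j:[k]\times V\to[K^3]$ with collision probability at most $2/K^3$. A random affine form over $\mathbb F_p$, reduced modulo $K^3$, is such a function. For triples $(j,a,F)$ with $a\in[k]$ and $F\in V$, put
$$g(j,a,F)=(j,g(a),\rho(g)F),\qquad \psi(j,a,F)=\zeta_j^{\,\kappa_j(a,F)}\,b_j .$$
The signature $\mathrm{sig}(T)$ is the triple formed by the height of $T$, its root label, and
$$F(T)=\sum_{v\text{ child of the root}}\ \sum_{g\in G}\rho(g)\,\psi\big(g^{-1}\mathrm{sig}(T(v))\big).$$
By induction, $\mathrm{sig}(gT)=g\,\mathrm{sig}(T)$. The signature of a tree of height $j$ depends only on the random choices of index less than $j$.

The algorithm keeps one partial sum per open node, within the stated memory. It outputs the least element of the orbit of $\mathrm{sig}(T)$, for a fixed order.

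*B. Correctness.* Given two input trees, let $\mathcal F$ consist of the $\simeq_l$-classes of the trees $gT(u)$, for $g\in G$ and $u$ in either input. Then $\#\mathcal F\le K$. It suffices to show that $\mathrm{sig}$ is injective on $\mathcal F$. We exclude two events for each pair $T,T'\in\mathcal F$.

The first event is that $T$ and $T'$ have the same height $j<h$ and distinct signatures, but receive the same value of $\kappa_j$. Its probability is at most $2/K^3$.

The second concerns pairs with different multisets of children. Let $\Delta(W)$ be the difference of the multiplicities of $W$ in these multisets, and let $j$ be the greatest height at which $\Delta$ is non-zero. The event is that $F(T)=F(T')$, although the members $W\in\mathcal F$ of height $j$ have distinct hash values $\kappa_j(W)$.

Fix $\kappa_j$ and all choices of index less than $j$, and assume that these hash values are distinct. Up to an additive constant,
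$$F(T)-F(T')=\sum_{W\text{ of height }j}\zeta_j^{\,\kappa_j(W)}\,\rho\Big(\sum_{g}\Delta(gW)\,g\Big)\,b_j .$$
As $p>n$ and $\rho$ is full, some coordinate is a non-constant polynomial in $(\zeta_j,b_j)$, of degree at most $K^3+1$. The event thus has probability at most $(K^3+1)/p\le2/K^3$.

With probability at least $1-2/K\ge1-1/n$, none of these events occurs. Injectivity then follows by induction on the height. ∎

**Remark 3.1.** With the trivial group in place of $G$, both algorithms reduce to ordinary polynomial hashing. They handle $\simeq_l$, and $\simeq$ after erasing the labels, with $O(P\log(nk))$ bits for mining and $O(h\log(nk))$ bits for fingerprints. Here $P$ counts the classes of the relation considered. The factorial terms are therefore due to the ciphers alone.

**Remark 3.2.** Both algorithms enumerate $\mathfrak S_k$, so they show that the memory bounds are sharp but are not fast. The lower bounds use nodes of large degree and a single pass, and we make no claim about several passes. For comparing two trees of bounded height and size $(k!)^{O(1)}$ with no bound on the number of patterns, Theorems 2.1 and 3.2 place the exponent of $k!$ between $1/4$ and $1/2$. Its value is left open.

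## A Proof of Lemma 2.1

The squares of the numbers of standard tableaux of the shapes of size $k-1$ add up to $D$ [8]. There are $e^{O(\sqrt k)}$ shapes, so one of them has $d\ge e^{-O(\sqrt k)}\sqrt{k!}$ standard tableaux. Read each tableau row by row, from the top and from the left. List them as $\tau_1,\dots,\tau_d$ in decreasing lexicographic order.

**Triangularity.** We recall a classical fact [8, Section 7.1]: if $i<j$, two numbers lie in a common column of $\tau_i$ and in a common row of $\tau_j$.

Indeed, let $(a,b)$ be the first cell at which the tableaux differ, and let $y=\tau_j(a,b)<\tau_i(a,b)$. In $\tau_i$, the number $y$ occupies a later cell $(a',b')$. Since $\tau_i$ is standard, we cannot have both $a'\ge a$ and $b'\ge b$. Hence $a'>a$ and $b'<b$. The numbers $y$ and $\tau_i(a,b')=\tau_j(a,b')$ are as required.

**The vectors.** Let $g_j\in G$ send $\tau_1$ to $\tau_j$. Let $\mathsf r_j$ be the sum of the permutations that preserve each row of $\tau_j$. Let $\mathsf c_j$ be the sum of the terms $\mathrm{sgn}(g)g$ over the permutations $g$ that preserve each column. Put
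$$v_j=g_j\mathsf r_1,\qquad \eta=\mathsf c_1\mathsf r_1 .$$
The row and column groups meet trivially, so $\eta$ is a non-zero vector of $\{-1,0,1\}^G$.

For $i<j$, triangularity gives a transposition $t$ with $\mathsf c_it=-\mathsf c_i$ and $t\mathsf r_j=\mathsf r_j$. Hence $\mathsf c_i\mathsf r_j=0$, and
$$\mathsf c_1g_i^{-1}v_j=g_i^{-1}\mathsf c_i\mathsf r_jg_j=0\quad(i<j),\qquad\qquad \mathsf c_1g_i^{-1}v_i=\eta .$$
In particular, the $v_j$ are distinct. They are indicators of left cosets of one subgroup, so their supports are disjoint.

Finally, let $v=\sum_j\epsilon_jv_j$ be a non-trivial signed sum, and let $i$ be the least index with $\epsilon_i\ne0$. Then $\eta=\epsilon_i\,\mathsf c_1g_i^{-1}v$, which is a signed sum of the vectors $gv$. ∎

## B Proof of Lemma 2.3

Write $\mu_j=\mu(\,\cdot\mid A_j)$, let $\nu$ be the law of $Z$, and put
$$\Lambda=\Big\{\theta\in\mathbb T^G:\ \frac1N\sum_{j=1}^N|\widehat{\mu_j}(\theta)|\ge\frac12\Big\}.$$
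Outside $\Lambda$, the inequality of arithmetic and geometric means gives $|\widehat\nu|\le2^{-N}$.

### B.1 The large spectrum

This step is a form of Chang's lemma [7], proved with Riesz products. Call a finite subset of $\mathbb T^G$ *separated* if each of its non-trivial signed sums has an entry at distance at least $D^{-10}$ from $0$.

Suppose that $\Lambda$ contains a separated set $\{\gamma_1,\dots,\gamma_r\}$. Fix $j$, choose complex numbers $\omega_i$ of modulus 1 with $\omega_i\widehat{\mu_j}(\gamma_i)=|\widehat{\mu_j}(\gamma_i)|$, and put
$$F(z)=\prod_{i=1}^r\Big(1+\tfrac14\operatorname{Re}\big(\omega_i\chi(\gamma_i\cdot z)\big)\Big)>0 .$$
Expanding the product gives $1$ plus fewer than $3^D$ terms. Each is a character $\chi(\theta\cdot z)$ with a coefficient of modulus at most 1, where $\theta$ is a non-trivial signed sum of the $\gamma_i$.

Since $|\cos\pi t|\le e^{-2\|t\|^2}$, each such $\theta$ satisfies $|\widehat\mu(\theta)|\le e^{-2QD^{-20}}=e^{-2D}$. Thus $\mathbb E_\mu F\le2$, and so $\mathbb E_{\mu_j}F\le2^{s+1}$. Jensen's inequality, together with $\ln(1+t)\ge t-t^2$ for $|t|\le1/4$, gives
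$$\sum_{i=1}^r\Big(\tfrac14|\widehat{\mu_j}(\gamma_i)|-\tfrac1{16}\Big)\le(s+1)\ln2 .$$
Averaging over $j$ yields $r/16\le(s+1)\ln2$, which contradicts $r=16(s+1)$.

We can therefore choose a maximal separated set $\Gamma\subset\Lambda$, and it has fewer than $r$ elements. By maximality, every $\theta\in\Lambda$ is within $D^{-10}$, entry by entry, of a signed sum of $\Gamma$. For $\xi$ as in the statement, this implies
$$\|\theta\cdot\xi\|\le D\cdot D^{-2}+D\cdot D^{8}\cdot D^{-10}=\frac2D=:\delta\qquad(\theta\in\Lambda). \tag{6}$$

### B.2 Total variation

Let $\tau:\mathbb T\to[0,1]$ equal $1$ for $\|t\|\le\delta$, equal $0$ for $\|t\|\ge2\delta$, and be linear in between. The function $\varphi=(1-\chi)\tau$ is bounded by $4\pi\delta$, is $6\pi$-Lipschitz, and is supported on an arc of length $4\delta$. Write $\varphi(t)=\sum_{a\in\mathbb Z}\varphi_a\chi(at)$. By the Cauchy–Schwarz inequality and Parseval's identity,
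$$\sum_a|\varphi_a|\le|\varphi_0|+O(\|\varphi'\|_2)=O(\sqrt\delta).$$

Now compare
$$F_1(z)=\nu(z)-\nu(z-\xi)\qquad\text{and}\qquad F_2(z)=\sum_a\varphi_a\,\nu(z-a\xi).$$
The Fourier transform of $F_1-F_2$ is
$$\big(1-\chi(\theta\cdot\xi)\big)\big(1-\tau(\theta\cdot\xi)\big)\,\widehat\nu(\theta).$$
It vanishes on $\Lambda$ by (6), and has modulus at most $2^{1-N}$ elsewhere. Hence $|F_1-F_2|\le2^{1-N}$ at every point. The support of $F_1$ has at most $2(NQ+1)^D$ points, so
$$\|F_1\|_1\le\|F_2\|_1+2^{2-N}(NQ+1)^D=O(D^{-1/2}),$$
because $N=D^2$. The left-hand side equals $2\,\mathrm{TV}(Z,Z+\xi)$. ∎

## C Proof of Lemma 2.4

**Construction.** Let $\mathcal V$ be the set of $v\in\{-1,0,1\}^G$ such that $\|\gamma\cdot v\|\le D^{-10}$ for all $\gamma\in\Gamma$. Let $\mathcal B\subset\mathcal V$ be a maximal subset with no vanishing non-trivial signed sum. Every element of $\mathcal V$ is then a signed sum of $\mathcal B$. The subset sums of $\mathcal B$ are distinct, so $2^{\#\mathcal B}\le(2\#\mathcal B+1)^D$, which gives $\#\mathcal B\le D^2$.

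Let $f$ be uniform in $G$. Independently, let
$$\xi=\sum_{b\in\mathcal B}t_b\,b,$$
where the $t_b$ are independent and uniform in $\{0,\dots,D^5-1\}$. The first item follows from the triangle inequality.

**Second item.** Fix $\theta\in\Theta$ and put
$$A=\{f\in G:\ \|\theta\cdot fb\|<D^{-5}\ \text{ for all } b\in\mathcal B\}.$$
For $a\ne0$ in $\mathbb T$, summing a geometric series gives $|\mathbb E\chi(t_ba)|\le1/(2D^5\|a\|)$. For a fixed $f\notin A$, we therefore have $|\mathbb E\chi(\theta\cdot f\xi)|\le1/2$. It remains to prove $\#A\le D/2$.

Suppose otherwise, and let $L=\lceil\log D\rceil$. A given element of $G$ escapes $L$ independent uniform right translates of $A$ with probability less than $1/D$. Hence $G=Af_1\cup\dots\cup Af_L$ for some $f_1,\dots,f_L$.

Map each of the $2^d$ subset sums $v$ of $v_1,\dots,v_d$ to the point
$$(\gamma\cdot f_iv)_{\gamma\in\Gamma,\ i\le L}\in\mathbb T^{L\#\Gamma}.$$
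Cut this torus into $D^{10L\#\Gamma}$ boxes of side $D^{-10}$. There are fewer than $2^d$ boxes, because
$$10L\,\#\Gamma\log D\le20\,w\log^2D<d .$$
Two subset sums thus fall into the same box. Their difference $v$ is a non-trivial signed sum of the $v_j$. Its entries lie in $\{-1,0,1\}$, since the supports are disjoint. Consequently $f_iv\in\mathcal V$ for every $i$.

Every $g\in G$ can be written $ff_i$ with $f\in A$. As $f_iv$ is a signed sum of $\mathcal B$, we get
$$\|\theta\cdot gv\|\le D^2\cdot D^{-5}=D^{-3}.$$
By Lemma 2.1, $\eta$ is a signed sum of the $D$ vectors $gv$. Hence $\|\theta\cdot\eta\|\le D^{-2}$, which contradicts $\theta\in\Theta$. ∎
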